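# SHARP ALMOST SURE RATES FOR THE RANDOMIZED KACZMARZ ALGORITHM ON A FIXED LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Kaczmarz algorithm solves a consistent $N\times d$ system $\Phi x=y$ by projecting onto randomly selected equations. Chen and Powell computed its exact almost sure rate when every step uses a new Gaussian measurement. We study the rate when the rows of one fixed matrix are reused indefinitely. For every system without orthogonal rows, we bound the gap between the almost sure and mean squared exponents. We then determine the almost sure exponent to leading order for a general class of ill-conditioned systems, for incoherent tight frames, and for Gaussian matrices of every polynomially bounded aspect ratio, including square ones. For matrices with i.i.d. Gaussian entries, the exponent is asymptotically twice the Strohmer–Vershynin exponent precisely when the limit of $N/d$ is at most $(7+3\sqrt5)/2$.

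*Key words and phrases.* Almost sure convergence, Kaczmarz algorithm, Lyapunov exponent, random matrix.

## 1. Introduction

The Kaczmarz algorithm solves a consistent linear system $\Phi x=y$ one equation at a time. Let $\Phi$ be an $N\times d$ matrix of rank $d$ with nonzero rows $\varphi_1,\dots,\varphi_N$, and fix a relaxation parameter $0<\omega<2$. Given $x_0\in\mathbb R^d$ and indices $i_1,i_2,\dots$, the algorithm computes
$$x_n=x_{n-1}+\omega\,\frac{y_{i_n}-\langle\varphi_{i_n},x_{n-1}\rangle}{\|\varphi_{i_n}\|^2}\,\varphi_{i_n}.\tag{1.1}$$
The classical method is $\omega=1$. For this method, Strohmer and Vershynin [18] drew the indices independently with probabilities proportional to $\|\varphi_i\|^2$ and proved
$$\mathbb E\|x-x_n\|^2\le(1-\lambda)^n\|x-x_0\|^2,\qquad \lambda=\sigma_{\min}(\Phi)^2/\|\Phi\|_{\rm Fr}^2.\tag{1.2}$$

A single run need not follow the mean squared error. Its rate is governed by the exponent $\gamma$ for which $\|x-x_n\|^{2/n}\to e^{-\gamma}$ almost surely. Chen and Powell [5] computed $\gamma$ when the measurement directions are independent and uniform on the sphere. In that case the successive contraction factors are independent. For other distributions, including the rows of a fixed matrix, this independence is lost, and their results bound the error only from above.

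Bounding the error from below means bounding a top Lyapunov exponent from below, a problem for which few quantitative methods exist, see [13]. Lower bounds on the *mean squared* error are available in [18], and follow from the formula for the mean iterate [10, 17]. They do not control a typical run. Agaskar, Wang and Lu [1] expressed the mean squared exponent through a $d^2\times d^2$ matrix and approximated $\gamma$ by a nonrigorous replica calculation. Paquette, Lee, Pedregosa and Paquette [15] analyzed stochastic gradient descent on random least squares problems by first letting $d\to\infty$ with $n/d$ bounded. They found the decay rate of the limiting curve and a phase transition in that rate. The exponent $\gamma$ involves the opposite order of limits, and it can be much larger than the mean squared exponent even in high dimensions, see Example 3.4.

**Overview and main results.** Our aim is to determine $\gamma$ for fixed systems. Section 2 introduces the parameters of a system, and Section 3 collects error formulas and moment bounds. Section 4 proves a small ball estimate for short products of Kaczmarz steps.

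The first main result, Theorem 5.2, applies to every system without orthogonal rows. To illustrate it, let $\omega=1$, let the rows have unit norm, and suppose that $\lambda$ and all $|\langle\varphi_i,\varphi_j\rangle|$ are at least a fixed negative power of $N$. Then
$$\lambda\le\gamma\le\sigma_{\max}^4N^{o(1)}\lambda\qquad\text{and}\qquad\Big|\frac{\gamma}{2\lambda}-1\Big|\le\sigma_{\min}^2\,\sigma_{\max}^4\,N^{o(1)}.\tag{1.3}$$
This is an almost sure converse to (1.2).

The second main result, Theorem 6.1, treats well-conditioned frames whose coefficients are spread out. It shows that the leading order of the Chen–Powell rate is shared by a large class of deterministic tight frames.

Theorem 7.1 combines these results to determine $\gamma$ for Gaussian matrices, with no lower bound on the smallest eigenvalue of the covariance. For i.i.d. entries, $\omega=1$ and $d/N\to\alpha\in(0,1)$, it gives, in probability,
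$$d\,\gamma\longrightarrow\begin{cases}2(1-\sqrt\alpha)^2,&\text{if }1/\alpha\le(7+3\sqrt5)/2,\\[3pt] \tfrac12\big(1+\alpha+\sqrt{1-6\alpha+\alpha^2}\big),&\text{otherwise.}\end{cases}\tag{1.4}$$
After a change of normalization, the function in (1.4) is the one found in [15] for the other order of limits. Our contribution is that it governs almost every infinite run on a fixed matrix.

We always assume that no two rows are orthogonal, so sparse matrices are generally not covered. Some such hypothesis is necessary. We do not claim that the error terms are optimal.

## 2. Measurement systems

Throughout, $d\ge2$ and $0<\omega<2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\omega$ and may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm. Inequalities between symmetric matrices refer to the positive semidefinite order.

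**Definition 2.1.** A *measurement system* consists of unit vectors $f_1,\dots,f_N$ spanning $\mathbb R^d$ and probabilities $p_1,\dots,p_N>0$. Let $u$ be the random vector that selects $f_i$ with probability $p_i$, and let $S=\mathbb E[uu^T]$ have eigenvalues $\lambda=\lambda_1\le\dots\le\lambda_d=\Lambda$. Set
$$\ell=\max_i\langle f_i,S^{-1}f_i\rangle,\qquad b=\Lambda\ell,\qquad\theta=\min\Big\{\lambda,\ \min_{i,j}|\langle f_i,f_j\rangle|\Big\},\qquad B=\log(1/\theta).$$

We assume that $\theta>0$. Since $\operatorname{tr}S=1$, $\mathbb E\langle u,S^{-1}u\rangle=d$ and $p_if_if_i^T\le S$, we have
$$\theta\le\lambda\le\frac1d\le\Lambda\le1,\qquad d\le\ell\le\min\Big\{\frac1\lambda,\frac1{\min_ip_i}\Big\},\qquad1\le b\le\frac1\theta.\tag{2.1}$$
In particular, constants and powers of $d$ and $b$ can be absorbed into powers of $\theta$.

**Example 2.2.** The sampling rule of [18] corresponds to $f_i=\varphi_i/\|\varphi_i\|$ and $S=\Phi^T\Phi/\|\Phi\|_{\rm Fr}^2$, so $\lambda$ is as in (1.2). If the rows have unit norm, then $\ell\le N$. Hence $\lambda\ell\le\sigma_{\min}^2$ and $b\le\sigma_{\max}^2$.

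Let $u_1,u_2,\dots$ be independent copies of $u$, and write
$$A_n=I-\omega u_nu_n^T,\qquad\Pi_n=A_n\cdots A_1,\qquad \Pi_0=I.$$
The error $z_n=x-x_n$ in (1.1) satisfies $z_n=\Pi_nz_0$.

**Definition 2.3.** The *almost sure exponent* and the *mean squared exponent* are
$$\gamma=-\lim_{n\to\infty}\frac1n\mathbb E\log\|\Pi_n\|^2,\qquad\rho=-\lim_{n\to\infty}\frac1n\log\mathbb E\|\Pi_n\|^2.$$

Both limits exist by subadditivity, which also gives $\gamma\ge-\frac1n\mathbb E\log\|\Pi_n\|^2$ for every $n$. Jensen's inequality gives $\rho\le\gamma$. By the Furstenberg–Kesten theorem [8], $\|\Pi_n\|^{2/n}\to e^{-\gamma}$ almost surely.

## 3. Basic error formulas and moment bounds

Call a nonzero vector *admissible* if $\omega\ne1$, or if it is orthogonal to some $f_i$. Note that $z_1$ is admissible whenever it is nonzero.

**Proposition 3.1.** *If $z$ is an admissible unit vector, then $A_1z$ is admissible and*
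$$0\le-\log\|A_1z\|^2\le CB\,\langle u_1,z\rangle^2.\tag{3.1}$$

*Proof.* We have $\|A_1z\|^2=1-\omega(2-\omega)\langle u_1,z\rangle^2$. This gives (3.1) when $\langle u_1,z\rangle^2\le1/2$, so it suffices to show that $\|A_1z\|^2\ge\theta^C$ always. If $\omega\neq1$, then $\|A_1z\|\ge|1-\omega|$. If $\omega=1$ and $z\perp f_i$, then Bessel's inequality gives $1-\langle u_1,z\rangle^2\ge\langle u_1,f_i\rangle^2\ge\theta^2$. In this case also $A_1z\perp u_1$. ∎

As in [1], second moments are described by a linear map on symmetric matrices,
$$T(M)=\mathbb E[A_1MA_1]=M-\omega(SM+MS)+\omega^2\,\mathbb E[\langle u,Mu\rangle uu^T].$$
Let $v$ be a unit vector with $Sv=\lambda v$, and put
$$\rho_0=-2\log(1-\omega\lambda).$$
Then $\rho_0=2\omega\lambda+O(\lambda^2)$ and $\mathbb E\langle v,\Pi_nv\rangle=e^{-\rho_0n/2}$.

**Lemma 3.2.** *We have $\omega(2-\omega)\lambda\le\rho\le\rho_0$. Moreover, for all unit vectors $z,w$ and all $n\ge0$,*
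$$\mathbb E\langle w,\Pi_nz\rangle^2\le e^{-\rho n},\qquad\mathbb E\|\Pi_nz\|^2\le\sqrt d\,e^{-\rho n}.\tag{3.2}$$

*Proof.* The map $T$ preserves order, and $\mathbb E[\Pi_n^TM\Pi_n]=T^n(M)$. Since $\pm T^n(M)\le\|M\|T^n(I)$, the spectral radius of $T$ is $e^{-\rho}$. The map $T$ is self-adjoint for the trace inner product, so its norm is also $e^{-\rho}$. Pairing $T^n(ww^T)$ and $T^n(I)$ with $zz^T$ gives (3.2).

Taking $z=w=v$ and using Jensen's inequality gives $\rho\le\rho_0$. The lower bound on $\rho$ follows from $T(I)=I-\omega(2-\omega)S$. ∎

It will be essential that the first bound in (3.2) has no prefactor. For $0\le t<\lambda$, define
$$M_t=S(S-tI)^{-1},\qquad\Psi(t)=\operatorname{tr}(SM_t)=\sum_{k=1}^d\frac{\lambda_k^2}{\lambda_k-t}.$$
Then $I\le M_t\le\frac{\lambda}{\lambda-t}I$. The function $\Psi$ is convex and increases from $1$ to $\infty$. Let $\tau\in(0,\lambda)$ be the solution of
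$$\sum_{k=1}^d\frac{\lambda_k^2}{\lambda_k-\tau}=\frac2\omega.\tag{3.3}$$
Equations of this type are classical in the mean squared analysis of adaptive filters [7].

**Lemma 3.3.** *For $0\le t<\lambda$,*
$$T(M_t)=(1-2\omega t)M_t+\omega\,\mathbb E\big[(\omega\langle u,M_tu\rangle-2)\,uu^T\big].\tag{3.4}$$
*If $\langle f_i,M_tf_i\rangle\le2/\omega$ for all $i$, then $\rho_0-\rho\le C(\lambda-t)$. Furthermore,*
$$\tau\ge(1-\omega/2)\lambda\qquad\text{and}\qquad1-\tau/\lambda\le Cd\lambda.\tag{3.5}$$

*Proof.* Equation (3.4) follows from $SM_t=S+tM_t$. Under the stated hypothesis it gives $T^n(I)\le T^n(M_t)\le(1-2\omega t)^nM_t$. Hence
$$e^{-\rho}\le1-2\omega t\le e^{-\rho_0}+2\omega(\lambda-t).$$
Since $e^{-\rho_0}\ge(1-\omega/2)^2$, this proves the second claim. For (3.5), use $2/\omega\le\|M_\tau\|=\lambda/(\lambda-\tau)$ and $2/\omega-1=\tau\operatorname{tr}M_\tau\le d\lambda^2/(\lambda-\tau)$. ∎

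Second moments alone do not determine $\gamma$.

**Example 3.4.** Let $\omega=1$. If the $f_i$ include an orthonormal basis, then almost surely $\Pi_n=0$ for some $n$. Thus $\gamma=\infty$ can occur when $\theta=0$.

Next let $N=d$ be large, let $p_i=1/d$, and let $f_i$ be the normalization of $e_i+d^{-11}(1,\dots,1)$. Then $\theta\ge d^{-12}$, $\|f_i-e_i\|\le d^{-10}$ and $\rho\sim1/d$. With probability at least $1-1/d$, every row is used in the first $n=\lceil2d\log d\rceil$ steps. Comparison with the basis $\{e_i\}$ then gives $\|\Pi_n\|\le2nd^{-10}\le d^{-8}$. Therefore $\gamma\ge7/d$.

## 4. A small ball estimate

This section shows that a short product of Kaczmarz steps carries any direction $z$ into any direction $w$ with polynomially large amplitude, and does so with substantial probability. We delete steps at random and treat the deletion probability as a complex variable. The use of subharmonicity in lower bounds for matrix products goes back to Herman [11]. The following lemma is standard.

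**Lemma 4.1.** *If $g$ is a polynomial with $|g|\le1$ on the unit disc, then*
$$\int_{1/3}^{2/3}\log\frac1{|g(\zeta)|}\,d\zeta\le C\log\frac1{|g(0)|}.$$

*Proof.* Factor $g$ into Blaschke factors and a function that is bounded by $1$ and has no zeros in the open disc. It suffices to treat each factor. For a factor without zeros in $|\zeta|<5/6$, apply Harnack's inequality. For any other Blaschke factor, the integral is bounded by an absolute constant and the logarithm on the right is at least $\log(6/5)$. ∎

We also use hypercontractivity [14, Chapter 10]. If $Q$ is a polynomial of degree at most $D$ in independent Bernoulli variables with means in $[1/3,2/3]$, then $\mathbb EQ^4\le27^D(\mathbb EQ^2)^2$. The Paley–Zygmund inequality then gives
$$\Pr\big[\,|Q|\ge\tfrac12(\mathbb EQ^2)^{1/2}\,\big]\ge\tfrac12\,27^{-D}.\tag{4.1}$$

**Proposition 4.2.** *There is a bounded random integer $\nu\ge0$, independent of $\{u_n\}$, such that for all unit vectors $z,w$,*
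$$\Pr\big[\,|\langle w,\Pi_\nu z\rangle|\ge\theta^{C}\,\big]\ge b^{-2}e^{-C\sqrt B}.\tag{4.2}$$

*Proof.* Put $\beta=e^{-\sqrt B}/27$ and $m=\lceil\beta/\Lambda\rceil$. Either $m=1$ or $m\Lambda\le2\beta$. In both cases $m\Lambda\le1$ and $m\le1/\theta$. Define the random multi-affine polynomial
$$F(\xi_1,\dots,\xi_{2m})=w^T(I-\omega\xi_{2m}u_{2m}u_{2m}^T)\cdots(I-\omega\xi_1u_1u_1^T)z.$$
Independently of $\{u_n\}$, let $\zeta$ be uniform on $[1/3,2/3]$. Given $\zeta$, let the $\xi_k$ be independent Bernoulli variables with mean $\zeta$, and set $\nu=\sum_k\xi_k$. Then $F(\xi)$ has the same distribution as $\langle w,\Pi_\nu z\rangle$.

*Step 1: two useful rows.* Write $R=\langle z,Sz\rangle\ge\lambda$. The variable $\langle u,z\rangle^2$ has mean $R$ and is at most $\ell R$ by the Cauchy–Schwarz inequality. So it is at least $\lambda/2$ with probability at least $1/(2\ell)$. The same holds for $w$.

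Let $\mathcal E$ be the event that there exist $i\le m<j\le2m$ with $\langle u_i,z\rangle^2\ge\lambda/2$ and $\langle u_j,w\rangle^2\ge\lambda/2$. Then
$$\Pr[\mathcal E]\ge c\min\{1,m/\ell\}^2\ge c\beta^2b^{-2}\ge\theta^C.\tag{4.3}$$
Let $g_{ij}(s)=\partial_i\partial_jF(s,\dots,s)$. For a pair as in the definition of $\mathcal E$,
$$|g_{ij}(0)|=\omega^2\,|\langle w,u_j\rangle\langle u_j,u_i\rangle\langle u_i,z\rangle|\ge\omega^2\theta^2/2.\tag{4.4}$$

*Step 2: passing from $0$ to $\zeta$.* For $|s|=2$ and $h\in\mathbb C^d$,
$$\mathbb E\|(I-\omega s\,uu^T)h\|^2\le(1+24\Lambda)\|h\|^2.$$
Since $m\Lambda\le1$, it follows that $\mathbb E|g_{ij}(s)|^2\le C$ on this circle, for each fixed pair $i,j$. Cauchy's formula gives
$$\mathbb E\max_{i,j}\max_{|s|\le1}|g_{ij}(s)|^2\le Cm^2.$$
By Markov's inequality and (4.3), this maximum is at most $\theta^{-C}$ on a part of $\mathcal E$ of probability at least $\Pr[\mathcal E]/2$. On that part, apply Lemma 4.1 to a rescaling of the polynomial in (4.4). It shows that $|g_{ij}|\ge\theta^{C_1}$ on at least half of $[1/3,2/3]$, for a constant $C_1$. Thus
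$$\Pr\Big[\max_{i,j}|g_{ij}(\zeta)|\ge\theta^{C_1}\Big]\ge c\beta^2b^{-2}.\tag{4.5}$$

*Step 3: truncating the degree.* Given $\{u_k\}$ and $\zeta$, we have the orthonormal expansion
$$F(\xi)=\sum_{J\subset\{1,\dots,2m\}}\widehat F(J)\prod_{k\in J}\frac{\xi_k-\zeta}{\sqrt{\zeta(1-\zeta)}},\qquad\widehat F(J)=(\zeta(1-\zeta))^{|J|/2}\,\partial_JF(\zeta,\dots,\zeta).$$
For an integer $D\ge2$, write $F=F_{\le D}+F_{>D}$ according to the size of $J$. On the event in (4.5), a coefficient of degree two has modulus at least $2\theta^{C_1}/9$. By (4.1),
$$\Pr\big[\,|F_{\le D}|\ge\theta^{C_1}/9\,\big]\ge c\beta^2b^{-2}27^{-D}.\tag{4.6}$$

In $\partial_JF$, each factor indexed by $J$ equals $-\omega u_ku_k^T$, and multiplies the mean squared norm by at most $4\Lambda$. The other factors are contractions. Since $\zeta(1-\zeta)\le1/4$, we get $\mathbb E\widehat F(J)^2\le\Lambda^{|J|}$. If $m=1$, then $F_{>D}=0$. Otherwise,
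$$\mathbb EF_{>D}^2\le\sum_{k>D}\binom{2m}k\Lambda^k\le\sum_{k>D}\frac{(4\beta)^k}{k!}\le e^4\beta^D.$$
In either case,
$$\Pr\big[\,|F_{>D}|\ge\theta^{C_1}/18\,\big]\le C\,\theta^{-2C_1}\,27^{-D}e^{-D\sqrt B}.\tag{4.7}$$

Take $D=\lceil C_2\sqrt B\,\rceil$, so that $e^{-D\sqrt B}\le\theta^{C_2}$. By (4.3), if $C_2$ is large then the bound in (4.7) is at most half the bound in (4.6). Subtracting gives (4.2). ∎

As a first consequence, $\gamma$ is the rate from every initial estimate. For invertible matrices, statements of this kind are due to Furstenberg and Kifer [9].

**Corollary 4.3.** *For every $x_0$, almost surely on the event $x_1\ne x$,*
$$\lim_{n\to\infty}\|x-x_n\|^{2/n}=e^{-\gamma}.\tag{4.8}$$

*Proof.* By (3.1), $\gamma<\infty$. The multiplicative ergodic theorem, which does not require invertibility [16], provides a random proper subspace $V(u_1,u_2,\dots)$ such that (4.8) holds whenever $z_0\notin V$.

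Apply Proposition 4.2 to a unit vector $w$ orthogonal to $V(u_{\nu+1},u_{\nu+2},\dots)$. This vector is independent of $\Pi_\nu$. So the event (4.8) has probability bounded away from zero, uniformly in $z_0\ne0$. If $z_1\ne0$, then every $z_n$ is nonzero, and the conditional probability of (4.8) given $u_1,\dots,u_n$ obeys the same bound. Lévy's zero–one law completes the proof. ∎

## 5. Almost sure convergence for general systems

The next lemma converts a bound that holds with positive probability for a finite time into an almost sure bound.

**Lemma 5.1.** *Let $a\ge0$, $0<\epsilon<1$, $p_0>0$ and $n\ge1$. Suppose that every admissible unit vector $z$ satisfies*
$$\Pr\big[\,\|\Pi_kz\|^2\ge\epsilon e^{-ak}\text{ for all }k\le n\,\big]\ge p_0.$$
*Then*
$$\gamma\le a+\frac{\log(1/\epsilon)+CB}{p_0\,n}.$$

*Proof.* Start from an admissible vector and divide time into consecutive stages. A stage ends after $n$ steps, or at the first $k$ for which the squared error falls below $\epsilon e^{-ak}$ times its value at the start of the stage, whichever comes first. By (3.1), applied to its last step, a stage of length $k$ multiplies the squared error by at least $\theta^C\epsilon e^{-ak}$.

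Given the past, each stage has length $n$ with probability at least $p_0$. By the strong law for bounded martingale differences, the first $J$ stages almost surely have total length $n_J\ge(p_0-o(1))nJ$. Moreover,
$$-\log\|\Pi_{n_J}\|^2\le an_J+J\big(\log(1/\epsilon)+CB\big).$$
Divide by $n_J$ and let $J\to\infty$. ∎

**Theorem 5.2.** *Every measurement system with $\theta>0$ satisfies*
$$0\le\gamma-\rho\le b^2e^{C\sqrt B}\,(\rho_0-\rho).\tag{5.1}$$

*Proof.* Let $\Delta>0$ satisfy $\rho_0-\rho\le\Delta\le\rho_0$, and put $n=\lceil1/\Delta\rceil$. Then $e^{-\rho n}\le Ce^{-\rho_0n}$. By (3.2), the variable $Y=\langle v,\Pi_nv\rangle$ satisfies
$$\mathbb EY=e^{-\rho_0n/2},\qquad\mathbb EY^2\le C(\mathbb EY)^2.$$
The Paley–Zygmund inequality shows that $\|\Pi_n^Tv\|\ge Y\ge\frac12e^{-\rho_0n/2}$ with probability at least $c$.

Fix a unit vector $z$, and let $\nu$ be as in Proposition 4.2. The vector $(A_{\nu+n}\cdots A_{\nu+1})^Tv$ is independent of $\Pi_\nu$ and is distributed as $\Pi_n^Tv$. Apply (4.2) to its direction. Since $\|\Pi_nz\|\ge\|\Pi_{\nu+n}z\|$, we obtain a constant $C_3$ such that
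$$\Pr\big[\,\|\Pi_nz\|^2\ge\theta^{C_3}e^{-\rho_0n}\,\big]\ge2p_0,\qquad p_0=b^{-2}e^{-C\sqrt B}.\tag{5.2}$$

It remains to control the intermediate times. Let $\sigma$ be the first $k$ with $\|\Pi_kz\|^2<\epsilon e^{-\rho_0k}$. The strong Markov property and (3.2) give
$$\mathbb E\big[\|\Pi_nz\|^2;\,\sigma\le n\big]\le\epsilon\sqrt d\;\mathbb E\big[e^{-\rho_0\sigma-\rho(n-\sigma)};\,\sigma\le n\big]\le C\epsilon\sqrt d\,e^{-\rho_0n}.$$
So the event in (5.2) and the event $\sigma\le n$ occur together with probability at most $C\epsilon\sqrt d\,\theta^{-C_3}$. This is at most $p_0$ if $\epsilon=\theta^{C_4}$ with $C_4$ large. Hence $\Pr[\sigma>n]\ge p_0$, and Lemma 5.1 gives
$$\gamma\le\rho_0+\frac{CB}{p_0n}\le\rho+b^2e^{C\sqrt B}\Delta.$$
Let $\Delta$ decrease to $\rho_0-\rho$. ∎

**Corollary 5.3.** *Every measurement system with $\theta>0$ satisfies*
$$\Big|\frac\gamma{2\omega\lambda}-1\Big|+\Big|\frac\rho{2\omega\lambda}-1\Big|\le\lambda\ell\;b^2e^{C\sqrt B}.\tag{5.3}$$
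*In particular, $\omega(2-\omega)\lambda\le\gamma\le b^2e^{C\sqrt B}\lambda$.*

*Proof.* Let $\epsilon=\min\{1,\ \omega\lambda\ell/(2-\omega)\}$ and $t=(1-\epsilon)\lambda$. If $\epsilon=1$, then $M_t=I$. Otherwise,
$$M_t=I+t(S-tI)^{-1}\le I+(\lambda/\epsilon)S^{-1}.$$
In both cases $\langle f_i,M_tf_i\rangle\le2/\omega$ for all $i$. Lemma 3.3 gives $\rho_0-\rho\le C\lambda^2\ell$, and (5.3) follows from Theorem 5.2. The last claim follows from $\lambda\ell\le1$ and Lemma 3.2. ∎

Together with Example 2.2, this proves (1.3). The next example, in the spirit of [12], shows that a power of $b$ is needed, at least for some values of $\omega$.

**Example 5.4.** Let $d=2$, $\omega=3/2$, $f_1=(0,1)$, $f_2=(\sqrt{2/3},\sqrt{1/3})$ and $p_2=1/n$ with $n$ large. Then $\lambda$, $b$ and $B$ have orders $1/n$, $n$ and $\log n$ respectively.

A step with $f_1$ fixes $e_1$ and multiplies $e_2$ by $-1/2$. A step with $f_2$ maps $e_1$ to a multiple of $e_2$. With probability at least $c$, the first $n$ steps use $f_2$ exactly once, in their middle third, and then $\|\Pi_n\|\le C2^{-n/3}$. Thus $\gamma\ge c$, and so $\gamma\ge c\,b\lambda$.

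## 6. Almost sure convergence for flat frames

For well-conditioned systems, $\rho_0-\rho$ can be comparable to $\rho$, and Theorem 5.2 does not identify $\gamma$. A different mechanism applies there. Many small updates create a component of the error that is spread over many directions, and the norm of this component decays almost deterministically.

**Theorem 6.1.** *Let $L\ge\max\{2,B\}$, $0<\eta\le L^{-40}$, $\Lambda\le\eta^3$ and $\Lambda/L\le a\le L\Lambda$. Suppose that every unit vector $z$ satisfies*
$$\mathbb E\big[\langle u,z\rangle^2;\ |\langle u,z\rangle|\le\eta\big]\ge\Lambda/L\tag{6.1}$$
*and*
$$\forall\ n\le a^{-1}\log(1/\eta),\qquad L^{-1}e^{-an}\le\mathbb E\|\Pi_nz\|^2\le Le^{-an}.\tag{6.2}$$
*Then*
$$\Big|\frac\gamma a-1\Big|+\Big|\frac\rho a-1\Big|\le C\,\frac{\log L}{\log(1/\eta)}.\tag{6.3}$$

*Proof.* Put
$$\delta=L^{-9},\qquad k=\lceil\delta/\Lambda\rceil,\qquad n=\Big\lfloor\frac{\log(1/\eta)}{2a}\Big\rfloor.$$
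Since $\log(1/\eta)\le B\le L$, the hypotheses give
$$\delta\le k\Lambda\le2\delta,\qquad n\Lambda\le L^2,\qquad e^{-an}\ge\sqrt\eta,\qquad an\ge\tfrac14\log(1/\eta).$$
Iterating the upper bound in (6.2) shows that $\gamma\ge\rho\ge a-(\log L)/n$. For the other direction, we shall prove that every admissible unit vector $z$ satisfies
$$-\mathbb E\log\|\Pi_{k+n}z\|^2\le an+C\log L.\tag{6.4}$$
Iterating (6.4) gives $\gamma\le a+C(\log L)/n$, and (6.3) follows. Write $z_j=\Pi_jz$ and $P=A_{k+n}\cdots A_{k+1}$.

*Step 1: linearizing the first $k$ steps.* Suppose that $h_j$ depends only on $u_1,\dots,u_{j-1}$. Separating the conditional means from the martingale part gives
$$\Big\|\sum_{j\le k}u_ju_j^Th_j\Big\|_{L^2}\le\big(k\Lambda+\sqrt{k\Lambda}\big)\max_j\|h_j\|_{L^2}\le C\sqrt\delta\,\max_j\|h_j\|_{L^2}.$$
In particular, $\|z_j-z\|_{L^2}\le C\sqrt\delta$ for $j\le k$. Let
$$\widetilde z=z-\omega\sum_{j\le k}\langle u_j,z\rangle u_j.$$
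Taking $h_j=z_{j-1}-z$ shows that $\|z_k-\widetilde z\|_{L^2}\le C\delta$. By (6.2),
$$\mathbb E\|P(z_k-\widetilde z)\|^2\le CL\delta^2e^{-an}.\tag{6.5}$$

*Step 2: isolating the small updates.* Let $J=\{j\le k:|\langle u_j,z\rangle|\le\eta\}$. Each index belongs to $J$ with probability $\varpi\ge1-\Lambda/\eta^2\ge1-\eta$. Hence $\Pr[\,|J|<k/2\,]\le2\eta$. In Steps 2 and 3, condition on $J$ and on $\{u_j\}_{j\le k,\,j\notin J}$, and assume that $|J|\ge k/2$.

Then $\widetilde z=h+W$, where $h$ is deterministic and $W=\sum_{j\in J}X_j$ is a sum of i.i.d. centered vectors with $\|X_j\|\le4\eta$. With $\psi=\langle u,z\rangle\mathbf 1_{\{|\langle u,z\rangle|\le\eta\}}$, the covariance of $W$ is
$$\Gamma=\omega^2|J|\,\Big(\varpi^{-1}\mathbb E[\psi^2uu^T]-\varpi^{-2}\,\mathbb E[\psi u]\,\mathbb E[\psi u]^T\Big).$$
We have $\mathbb E[\psi^2uu^T]\le\eta^2S$ and $\|\mathbb E[\psi u]\|^2\le\Lambda\,\mathbb E\psi^2$. Together with (6.1), this gives
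$$c\delta/L\le\operatorname{tr}\Gamma\le C,\qquad\|\Gamma\|\le C\eta^2,\qquad\|\Gamma\|_{\rm Fr}^2\le C\eta^2.\tag{6.6}$$

Fix the contraction $P$ for the moment, and let $w$ be a unit vector whose span contains $Ph$. Projecting onto $w^\perp$ gives
$$\|P\widetilde z\|^2\ge\|PW\|^2-\langle w,PW\rangle^2.\tag{6.7}$$
The last term has mean at most $\|\Gamma\|\le C\eta^2$. The term $\|PW\|^2$ has mean $Z=\operatorname{tr}(P\Gamma P^T)$. By independence of the $X_j$, its variance is at most
$$\sum_{j\in J}\mathbb E\|X_j\|^4+2\|\Gamma\|_{\rm Fr}^2\le C\eta^2.$$

*Step 3: concentration of $Z$.* By (6.2) and (6.6), $\mathbb EZ\ge8H$, where $H=cL^{-11}e^{-an}$.

Let $Z_j$ be obtained from $Z$ by deleting the factor $A_j$ from $P$. Write $P=P_+A_jP_-$ and $\Gamma_-=P_-\Gamma P_-^T$. Then
$$|Z-Z_j|=\big|\operatorname{tr}\big(P_+^TP_+(A_j\Gamma_-A_j-\Gamma_-)\big)\big|\le8\|\Gamma_-u_j\|.$$
Also $\mathbb E\|\Gamma_-u_j\|^2\le\Lambda\|\Gamma\|_{\rm Fr}^2$. The Efron–Stein inequality [4] gives
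$$\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2\le Cn\Lambda\eta^2\le CL^2\eta^2.$$
Thus the right side of (6.7) differs from $\mathbb EZ$ by at most $CL\eta$ in $L^1$. Consequently,
$$\Pr\big[\,\|P\widetilde z\|^2<4H\,\big]\le CL\eta/H\le CL^{12}\sqrt\eta\le CL^{-8}.$$

*Step 4: the exceptional event.* Remove the conditioning. By (6.5), $\|P(z_k-\widetilde z)\|^2>H$ with probability at most $CL^{-6}$. Combining the estimates gives
$$\Pr\big[\,\|z_{k+n}\|^2<H\,\big]\le CL^{-6}.\tag{6.8}$$
By (3.1),
$$0\le-\log\|z_{k+n}\|^2\le CB\sum_{j\le k+n}\frac{\langle u_j,z_{j-1}\rangle^2}{\|z_{j-1}\|^2}.$$
Each summand lies in $[0,1]$ and has conditional mean at most $\Lambda$. The sum therefore has second moment at most $(k+n)\Lambda+((k+n)\Lambda)^2\le CL^4$. So $\log\|z_{k+n}\|^2$ has second moment at most $CL^6$.

By the Cauchy–Schwarz inequality, the event in (6.8) contributes at most $C$ to the left side of (6.4). Its complement contributes at most $\log(1/H)\le an+C\log L$. This proves (6.4). ∎

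For uniform measurements on the sphere and $\omega=1$, the exponent computed in [5] is asymptotic to $1/d$. The next result shows that no rotational symmetry is needed for this.

**Corollary 6.2.** *Fix $K\ge1$. Let $\{f_i\}_{i=1}^N$ be a unit-norm tight frame for $\mathbb R^d$, sampled uniformly. Suppose that $N\ge(1+1/K)d$ and*
$$\forall\ i\ne j,\qquad d^{-K}\le|\langle f_i,f_j\rangle|\le d^{-1/K}.$$
*Then, as $d\to\infty$,*
$$\gamma=\frac{\omega(2-\omega)}d\Big(1+O\Big(\frac{\log\log d}{\log d}\Big)\Big).$$

*Proof.* Take $a=\omega(2-\omega)/d$, $L=K\log d$ and $\eta=d^{-1/(3K)}$. Since $S=I/d$, we have $\mathbb E\|\Pi_nz\|^2=(1-a)^n$ for unit $z$. This gives (6.2) for large $d$.

Let $\mathcal I=\{i:|\langle f_i,z\rangle|>\eta\}$. Gershgorin's theorem for the Gram matrix of $\{f_i\}_{i\in\mathcal I}$ gives
$$|\mathcal I|\,\eta^2\le\sum_{i\in\mathcal I}\langle f_i,z\rangle^2\le1+|\mathcal I|\,\eta^3.$$
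Hence $|\mathcal I|\le2/\eta^2$, and the sum is at most $1+2\eta$. The left side of (6.1) is thus at least $1/d-(1+2\eta)/N$, which exceeds $1/(dL)$ for large $d$. Now apply Theorem 6.1. ∎

Corollary 6.2 covers all equiangular tight frames whose redundancy $N/d$ is bounded away from one, since these satisfy $\langle f_i,f_j\rangle^2=\frac{N-d}{d(N-1)}$.

## 7. Almost sure convergence for Gaussian systems

We now draw a Gaussian matrix once and run the algorithm on it indefinitely. The quantities $\gamma$, $\rho$ and $\tau$ are then functions of the matrix. In this section constants may depend on both $\omega$ and $K$.

**Theorem 7.1.** *Fix $K\ge1$, and let $d\le N\le d^K$. Let $\Phi$ have independent centered Gaussian rows with a positive definite covariance $\Sigma$ satisfying $\|\Sigma\|\le K\operatorname{tr}(\Sigma)/d$. Sample the rows as in Example 2.2, and let $\tau$ solve (3.3). With probability tending to one as $d\to\infty$, the matrix $\Phi$ satisfies*
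$$\Big|\frac\gamma{2\omega\tau}-1\Big|+\Big|\frac\rho{2\omega\tau}-1\Big|\le\frac C{\sqrt{\log d}}.\tag{7.1}$$

*Proof.* Normalize so that $\operatorname{tr}\Sigma=d$. Write $\Phi=G\Sigma^{1/2}$, where $G$ has i.i.d. standard Gaussian entries and rows $g_i$. Put
$$\epsilon=e^{-C_5\sqrt{\log d}},$$
with $C_5$ to be chosen. We first list properties of $\Phi$ that hold with probability tending to one. We use the following consequence of Bernstein's inequality [4]. If $g$ is a standard Gaussian vector and $Q\ge0$ satisfies $\|Q\|\le d^{-9/10}\operatorname{tr}Q$, then
$$\Pr\big[\,|\langle g,Qg\rangle-\operatorname{tr}Q|>d^{-1/3}\operatorname{tr}Q\,\big]\le2e^{-cd^{1/5}}.\tag{7.2}$$
This permits union bounds over all rows and all pairs of rows.

*Eigenvalues and angles.* By (7.2), $d/2\le\|\varphi_i\|^2\le2d$ for all $i$. Also $\|G\|\le3\sqrt N$. The number $\sigma_{\min}(G)^2$ is at most the squared distance from the first column of $G$ to the span of the others, which has mean $N-d+1$. Hence
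$$\Lambda\le\frac Cd,\qquad d\lambda\le C\,\frac{N-d+1}N\,\log d.\tag{7.3}$$
Since $\operatorname{tr}\Sigma^2\ge d$, (7.2) also gives $\|\Sigma g_j\|\ge1$ for all $j$. Given such a $g_j$, and for $i\ne j$, the variable $\langle\varphi_i,\varphi_j\rangle$ is Gaussian with variance at least one. A union bound gives $|\langle\varphi_i,\varphi_j\rangle|\ge N^{-3}$ for all $i,j$. Therefore $B\le C\log(1/\lambda)$.

*Singular vectors.* The matrix $U=\Phi(\Phi^T\Phi)^{-1/2}$ is uniformly distributed among matrices with orthonormal columns, and it is independent of $S$. Its rows $q_i$ satisfy $\sqrt{p_i}\,f_i=S^{1/2}q_i$. Each $q_i$, and each $(q_i\pm q_j)/\sqrt2$ with $i\neq j$, is distributed as the first $d$ coordinates of a normalized Gaussian vector in $\mathbb R^N$.

Condition on $S$, and let $t$ be either of the numbers $(1-\epsilon)\tau$ and $\min\{\tau,(1-\epsilon)\lambda\}$. Then $\|M_t\|\le1/\epsilon$ and $1\le\Psi(t)\le2/\omega$. So (7.2) applies to $Q=I$, $S$ and $SM_t$. It gives, uniformly in $i$ and $j$,
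$$Np_i=1+O(d^{-1/3}),\qquad\langle q_i,q_j\rangle=\frac dN\big(\delta_{ij}+O(d^{-1/3})\big),\tag{7.4}$$
$$\langle f_i,M_tf_i\rangle=\Psi(t)+O(d^{-1/3}).\tag{7.5}$$
In particular, $\ell=\max_i\|q_i\|^2/p_i\le2d$ and $b\le C$.

The rest of the argument is deterministic, and $d$ is assumed to be large.

*Case 1: $\lambda\le d^{-2}$.* Here $\lambda\ell\le2\sqrt\lambda$. The right side of (5.3) is at most $\sqrt\lambda\,e^{C\sqrt{\log(1/\lambda)}}\le d^{-1/2}$. By (3.5), $\tau/\lambda=1+O(1/d)$. This proves (7.1).

In the remaining cases $\lambda>d^{-2}$, so $B\le C\log d$.

*Case 2: $\tau\ge(1-\epsilon)\lambda$.* Take $t=(1-\epsilon)\tau$. By convexity,
$$\Psi(t)\le2/\omega-\epsilon\,(2/\omega-1).$$
So (7.5) gives $\langle f_i,M_tf_i\rangle\le2/\omega$ for all $i$, and Lemma 3.3 gives $\rho_0-\rho\le C\epsilon\lambda$. By Theorem 5.2, both $\gamma$ and $\rho$ are within $\epsilon\,e^{C\sqrt{\log d}}\lambda$ of $\rho_0$. The constant $C$ here does not depend on $C_5$, so a large choice of $C_5$ proves (7.1).

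*Case 3: $\tau<(1-\epsilon)\lambda$.* By (3.5), $\lambda>\tau\ge c\epsilon/d$. Then (7.3) forces $1-d/N\ge\epsilon^2$. We apply Theorem 6.1 with
$$a=2\omega\tau,\qquad\eta=d^{-1/10},\qquad L=\epsilon^{-4}.$$
The conditions on these parameters hold because $L=d^{o(1)}$, $L\ge C\log d$ and $c\epsilon/d\le a\le C/d$.

To verify (6.1), let $\mathcal I=\{i:|\langle f_i,z\rangle|>\eta\}$. Since $\sum_{i\in\mathcal I}p_i\le\Lambda/\eta^2$, we have $|\mathcal I|\le CN/(d\eta^2)$. By (7.4), the Gram matrix of $\{q_i\}_{i\in\mathcal I}$ has norm at most $d/N+Cd^{-2/15}$. Hence
$$\sum_{i\in\mathcal I}p_i\langle f_i,z\rangle^2=\sum_{i\in\mathcal I}\langle q_i,S^{1/2}z\rangle^2\le(1-\epsilon^2/2)\,\langle z,Sz\rangle.$$
The left side of (6.1) is therefore at least $\epsilon^2\lambda/2\ge c\epsilon^3/d\ge\Lambda/L$.

To verify (6.2), use (3.4), (7.5) and $S\le\Lambda M_\tau$ to obtain
$$(1-a-Cd^{-4/3})^nM_\tau\le T^n(M_\tau)\le(1-a+Cd^{-4/3})^nM_\tau.$$
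For $n\le a^{-1}\log(1/\eta)=d^{1+o(1)}$, both scalar factors equal $(1+o(1))e^{-an}$. Since $I\le M_\tau\le\epsilon^{-1}I$, this gives (6.2). Now (7.1) follows from (6.3). ∎

For i.i.d. entries the exponent can be evaluated in closed form.

**Corollary 7.2.** *Let $\Phi$ have i.i.d. standard Gaussian entries, with $N\ge d$ and $d/N\to\alpha\in(0,1]$. If $\alpha=1$, then $\gamma/\lambda\to2\omega$ in probability. If $\alpha<1$, put $\omega_*=2\sqrt\alpha/(1-\sqrt\alpha+\alpha)$. Then, in probability,*
$$d\,\gamma\longrightarrow\begin{cases}2\omega(1-\sqrt\alpha)^2,&\text{if }\omega\le\omega_*,\\[3pt] \tfrac12\,\omega(2-\omega)\Big(1+\alpha+\sqrt{(1+\alpha)^2-8\alpha/\omega}\Big),&\text{if }\omega>\omega_*.\end{cases}\tag{7.6}$$

*Proof.* We use the following facts from [2]. The empirical distribution of the numbers $d\lambda_k$ converges to the Marchenko–Pastur law $\mu_\alpha$, and $d\lambda\to s_-=(1-\sqrt\alpha)^2$. If $\alpha=1$, the claim follows from (3.5) and Theorem 7.1.

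Let $\alpha<1$. For $0\le s\le s_-$, put $h=\int\frac{s}{r-s}\,d\mu_\alpha(r)$. By the formula for the Stieltjes transform of $\mu_\alpha$, the function $h$ increases from $0$ to $\alpha^{-1/2}-1$ and satisfies $s(1+h)=h(1-\alpha-\alpha h)$. For $s<s_-$,
$$\Psi(s/d)\longrightarrow\int\frac{r^2}{r-s}\,d\mu_\alpha(r)=1+s(1+h)=(1+h)(1-\alpha h).$$
The limit increases strictly with $s$ and equals $2/\omega_*$ at $s=s_-$.

If $\omega\le\omega_*$, it follows that $d\tau\to s_-$. Otherwise, $d\tau\to(2/\omega-1)/(1+h)$, where $h$ is the smaller root of $(1+h)(1-\alpha h)=2/\omega$. Solving this quadratic and applying Theorem 7.1 gives (7.6). ∎

Taking $\omega=1$ in (7.6) gives (1.4).

**Example 7.3.** Let $\omega=1$. For $N=4d$, the bound (1.2) guarantees the asymptotic exponent $0.25/d$, while the almost sure exponent is asymptotic to $0.5/d$. For $N=16d$, the two values are $0.5625/d$ and approximately $0.928/d$. As $\alpha\to0$, the right side of (1.4) tends to one, in agreement with the rate in [5] for measurements that are never reused.

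**Example 7.4** (Square systems). Let $N=d$ in Corollary 7.2. Edelman [6] proved that $\Pr[d\,\sigma_{\min}(\Phi)^2>s]\to e^{-s/2-\sqrt s}$. Since $\|\Phi\|_{\rm Fr}^2/d^2\to1$, the almost sure exponent has the limit law
$$\forall\ s>0,\qquad\lim_{d\to\infty}\Pr\big[\,d^3\gamma>2\omega s\,\big]=e^{-s/2-\sqrt s}.$$
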